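# The Critical Temperature of Fictitious Play in Random Networks of Two-Move Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study logit fictitious play (FP) among $N$ two-move players with Gaussian pairwise payoffs and no bias toward either move. The correlation $\Gamma\in(-1,1)$ between opponents' payoffs interpolates between zero-sum and identical interest games. We prove that, as $N\to\infty$, convergence breaks down exactly at the temperature $\tau=1+\Gamma$. For $\tau>1+\Gamma$, with probability tending to one, the equilibrium is unique, continuous-time FP converges from all but an exponentially small fraction of initial conditions, and discrete-time FP converges from any initial condition chosen independently of the game. For $2\sqrt{\max(\Gamma,0)}<\tau<1+\Gamma$, with probability tending to one, every equilibrium has a positive fraction of unstable directions, and FP almost never converges. When $\Gamma\le0$, these two statements cover every noncritical temperature.**

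***Index Terms*—Fictitious play, Kac–Rice formula, Nash equilibrium, phase transition, random games.**

## I. OVERVIEW

Under fictitious play (FP) [7], each player responds optimally to the average past behavior of the others. Convergence has been established one class of games at a time: zero-sum games in 1951 [20], two-player/two-move games in 1961 [16], identical interest games in 1996 [17], and zero-sum networks in 2020 [9]. Smoothed versions of FP are treated in [12]. Shamma and Arslan [21] showed that, with entropy smoothing at any temperature $\tau>0$, a single energy function accounts for the first three classes. On the other hand, three players with two moves each are enough for a counterexample [14].

These results do not say what happens in a typical game lying between the zero-sum and identical interest cases. The classes in [21] suggest a model for this question. Let every pair among $N$ players play a random two-move game, and let $\Gamma$ be the correlation between the two players' payoffs. The resulting game is zero-sum for $\Gamma=-1$ and equivalent to an identical interest game for $\Gamma=1$.

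This is the Sherrington–Kirkpatrick game of [11], [8], a many-player counterpart of the random games of [10]. Its continuous-time FP equations are also those of a classical random neural network. Statistical physics predicts a transition from convergence to chaos at $\tau=1+\Gamma$. The prediction dates from 1988 for $\Gamma=0$ [23]; see [15] for general $\Gamma$. The number and stability of equilibria have been studied by nonrigorous methods in [26], [24].

Rigorous results are more limited.

- Mean-field limits such as [4] concern bounded time intervals.
- Random matrix theory [18] determines the local stability of one equilibrium.
- Contraction and monotonicity conditions (see, e.g., [13], [27]) are global, but the present game is monotone only for $\tau$ above $\sqrt{2(1+\Gamma)}$. This exceeds the predicted value by a factor that is unbounded as $\Gamma\to-1$.
- A phase without stable equilibria was found in [3] for isotropic Gaussian vector fields, a class that does not include FP.

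In this note, we prove that $1+\Gamma$ is the critical temperature for convergence, for every $\Gamma\in(-1,1)$. The following statements hold with probability tending to one as $N\to\infty$, and they concern the entire infinite time horizon of the finite game.

- If $\tau>1+\Gamma$, then FP converges from any initial condition chosen independently of the game (Theorems 3.1 and 3.2), and the equilibrium is unique (Theorem 4.2).
- If $2\sqrt{\max(\Gamma,0)}<\tau<1+\Gamma$, then *every* equilibrium is unstable, and FP almost never converges (Theorem 4.1).

To our knowledge, neither statement has been proved before, even for $\Gamma=0$.

The convergence proof uses one term of the energy function of [12], [21]. That term can grow only through the total payoff of the current strategies. We show that players who see only their own payoffs cannot locate the directions in which the total payoff is large. The nonconvergence proof writes the game as a zero-sum or identical interest game plus independent noise. The equilibrium map of the first part is a bounded odd function, and a strict form of the Gaussian Poincaré inequality for this function rules out stable equilibria.

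Section II describes the model, Section III proves convergence, and Section IV analyzes the equilibria. Section V lists what remains open.

**Notation**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. The coordinate vectors are $e_i$, and $x_I$ is the restriction of $x$ to the indices in $I$.
- Scalar functions act on vectors componentwise, and $\Gamma_+=\max(\Gamma,0)$.
- $\mathcal H(s)$ is the entropy of a $\pm1$ random variable with mean $s$.
- $\Gamma\in(-1,1)$ and $\tau>0$ are fixed, and $N$ is sufficiently large. Positive constants $c,C$ do not depend on $N$ and may change from line to line.
- "W.h.p." means with probability tending to one as $N\to\infty$. A probability is *negligible* if it is $O(e^{-LN})$ for every $L$.
- *Concentration* refers to the inequality $\log E e^{t(f-Ef)}\le t^2L^2/2$ for an $L$-Lipschitz function $f$ of a standard Gaussian vector, and to the resulting tail bounds. We also use the semicircle law and the standard norm bounds for Gaussian matrices.

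## II. FICTITIOUS PLAY SETUP

### A. Static Game

Each of the players $\mathcal P_1,\dots,\mathcal P_N$ chooses a move $a_i\in\{-1,1\}$. From its interaction with $\mathcal P_j$, player $\mathcal P_i$ receives $J_{ij}a_ia_j$. We identify a mixed strategy with its mean $x_i\in[-1,1]$. As in [21], utilities include an entropy term:

$$\mathcal U_i(x_i,x_{-i})=x_i(Jx)_i+\tau\mathcal H(x_i).$$

Here $J_{ii}=0$, and the pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussian vectors with

$$EJ_{ij}^2=EJ_{ji}^2=1/N,\qquad EJ_{ij}J_{ji}=\Gamma/N.$$

The matrix $J$ is drawn once, before play begins. W.h.p., $\|J\|\le3$.

The vector of best responses to $x$ is $\beta(x)=\tanh(Jx/\tau)$. A Nash equilibrium of the smoothed game, or simply an *equilibrium*, is a solution of

$$x=\tanh(Jx/\tau).\tag{1}$$

The origin is always an equilibrium.

### B. Discrete-Time Fictitious Play

Let $x(1)\in[-1,1]^N$ be an initial belief. In round $k\ge1$, the players independently draw moves $a_i(k)$ with means $\beta_i(x(k))$. The running averages are updated by

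$$x(k+1)=x(k)+\frac1{k+1}\bigl(a(k)-x(k)\bigr).\tag{2}$$

### C. Continuous-Time Fictitious Play

The differential equation associated with (2) is

$$\dot x=\tanh(Jx/\tau)-x,\qquad x(0)\in[-1,1]^N.\tag{3}$$

Its Jacobian at an equilibrium $x$ is $DJ/\tau-I$, where

$$D=D(x)=\operatorname{diag}(1-x_i^2).$$

## III. CONVERGENCE PROOFS ABOVE THE CRITICAL TEMPERATURE

Throughout this section, $\tau>1+\Gamma$. Fix $\lambda\in(1+\Gamma,\tau)$, and define $\kappa$ by $2\kappa=1-\lambda/\tau$. Call a subspace $\mathcal V\subset\mathbb R^N$ *tame* if

$$v^TJv\le\lambda|v|^2\quad\text{for all }v\in\mathcal V.$$

Along a solution of (3), set $u=Jx/\tau$ and $y=\tanh u$, so that

$$\dot u=Jy/\tau-u.$$

We use the energy

$$V=\sum_i\log\cosh u_i=\frac1\tau\sum_i\max_s\mathcal U_i(s,x_{-i})-N\log2.$$

The first lemma shows that FP approaches the origin as long as the strategies $y$ stay near a tame subspace.

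**Lemma 3.1:** Let $\|J\|\le3$ and let $\mathcal V$ be tame. Suppose that $|x(0)|\le\rho$ and

$$\operatorname{dist}(y(t),\mathcal V)\le(C_0e^{-\kappa t}+\delta)\rho,\qquad 0\le t\le T.\tag{4}$$

Then

$$|x(T)|\le C_1(e^{-\kappa T/2}+\delta)\rho,$$

where $C_1$ depends only on $\tau$, $\lambda$, and $C_0$.

*Proof:* Let $d=\operatorname{dist}(y,\mathcal V)$. Projecting $y$ orthogonally onto $\mathcal V$ gives

$$y^TJy\le\lambda|y|^2+6|y|d\le\tau(1-\kappa)|y|^2+Cd^2.$$

Both $|y|^2$ and $V$ are at most $y^Tu$. Therefore

$$\dot V=y^TJy/\tau-y^Tu\le-\kappa V+Cd^2.$$

Since $|y|^2\le2V\le|u|^2$, integration yields $|y(t)|\le C(e^{-\kappa t/2}+\delta)\rho$. The lemma follows by integrating $\dot x=y-x$. ∎

The largest eigenvalue of $(J+J^T)/2$ tends to $\sqrt{2(1+\Gamma)}$, so $\mathbb R^N$ itself need not be tame. We next show that the subspaces that FP can discover are tame.

Let $\hat J$ be $J$ with independent $\mathcal N(0,(1+\Gamma)/N)$ entries placed on the diagonal. Its law is invariant under orthogonal conjugation. A *query sequence* is a sequence of vectors $v_1,\dots,v_k$ in which each $v_l$ is a measurable function of $\hat Jv_1,\dots,\hat Jv_{l-1}$ and of randomness independent of $\hat J$.

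**Lemma 3.2:** For every $\epsilon>0$, there exist $\alpha,c>0$ such that the following holds. For any query sequence of length $k\le\alpha N$, with probability at least $1-e^{-cN}$,

$$v^T\hat Jv\le(1+\Gamma+\epsilon)|v|^2\quad\text{for all }v\in\operatorname{span}(v_1,\dots,v_k).$$

*Proof:* We may assume that the queries are orthonormal: apply Gram–Schmidt, and replace any redundant query by a new orthogonal direction.

We use the Gaussian conditioning technique of [6]. Each query is determined by the earlier answers. By induction, the conditional law of $\hat J$ given the first $l-1$ answers is therefore the same as if $v_1,\dots,v_l$ had been fixed in advance. Writing $\hat J$ in an orthonormal basis that begins with these vectors gives

$$\hat Jv_l=\Gamma\sum_{j<l}(v_l^T\hat Jv_j)v_j+\Sigma_l^{1/2}g_l.$$

Here $g_l\sim\mathcal N(0,I/N)$ is independent of the past. The matrix $\Sigma_l$ acts as $1-\Gamma^2$ on $v_1,\dots,v_{l-1}$, as $1+\Gamma$ on $v_l$, and as the identity on their orthogonal complement.

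Define $k\times k$ matrices by $B_{jl}=v_j^T\hat Jv_l$ and $W_{jl}=v_j^Tg_l$. Then

$$B_{jl}=\begin{cases}W_{jl},&j>l,\\ \sqrt{1+\Gamma}\,W_{ll},&j=l,\\ \Gamma W_{lj}+\sqrt{1-\Gamma^2}\,W_{jl},&j<l.\end{cases}$$

Thus $B-W-\Gamma W^T$ is a linear combination, with bounded coefficients, of the diagonal of $W$, its strictly upper triangular part, and the transpose of that part. The entries $W_{jl}$ with $j\le l$ are independent $\mathcal N(0,1/N)$ variables, because $v_1,\dots,v_l$ are chosen before $g_l$ is drawn. Hence, except with probability $Ce^{-Nt^2/2}$,

$$\|B-W-\Gamma W^T\|\le C(\sqrt\alpha+t),\qquad\|W\|\le\|(g_1,\dots,g_k)\|\le1+\sqrt\alpha+t.$$

Since $w^T(W+\Gamma W^T)w=(1+\Gamma)w^TWw$, it suffices to take $\alpha$ and $t$ small. ∎

We also need a known bound for the linearization at the origin.

**Lemma 3.3 [18, Sec. 3]:** Consider the filled ellipse centered at $0\in\mathbb C$ with real semiaxis $1+\Gamma$ and imaginary semiaxis $1-\Gamma$. For every $\epsilon>0$, there exists $C$ such that, w.h.p., $\|(zI-\hat J)^{-1}\|\le C$ for all $z$ at distance at least $\epsilon$ from this ellipse.

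Put $L=J/\tau-I$. By Lemma 3.3 and Cauchy's integral formula, the event

$$\mathcal E=\bigl\{\|J\|\le3,\ \ \|\hat J-J\|\le N^{-1/3},\ \ \|e^{Lt}\|\le Ce^{-\kappa t}\text{ for all }t\ge0\bigr\}$$

holds w.h.p. We apply Lemma 3.2 with $\epsilon=(\lambda-1-\Gamma)/2$. For any query sequence of length at most $\alpha N$, it gives

$$P(\mathcal E\text{ holds and the span of the queries is not tame})\le e^{-cN}.\tag{5}$$

### A. Continuous Time

**Theorem 3.1:** Assume that $\tau>1+\Gamma$. There exist $c,C>0$ such that, for any $x(0)$ chosen independently of $J$, w.h.p. the solution of (3) satisfies

$$|x(t)|\le C\sqrt N\,e^{-ct}\quad\text{for all }t\ge0.\tag{6}$$

Moreover, w.h.p., the initial conditions for which (6) fails occupy at most a fraction $e^{-cN}$ of the volume of $[-1,1]^N$.

*Proof:* The proof has two steps. Constants that depend on a time horizon $T$ are denoted by $C_T$.

*Step 1: A ball of radius proportional to $\sqrt N$ is attracted.* We find constants $r,T_1>0$ such that, w.h.p., all solutions satisfy

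$$|x(0)|\le r\sqrt N\quad\Longrightarrow\quad|x(T_1)|\le|x(0)|/2.\tag{7}$$

Work on $\mathcal E$, and let $\rho=|x(0)|\le r\sqrt N$. On $[0,T]$, both $|u|$ and $|\dot u|$ are at most $C_T\rho$. Consequently

$$\sum_i\max_{t\le T}u_i(t)^2\le|u(0)|^2+2\int_0^T|u||\dot u|\le C_T\rho^2.$$

For $b>0$, the set $S=\{i:\max_{t\le T}|u_i(t)|>b\}$ therefore has at most $C_Tr^2N/b^2$ elements.

Write $y=u+s+s'$, where $s$ is supported on $S$ and $s'$ on its complement. Then $|s|\le|u|$ and $|s'|\le b^2|u|$. Variation of constants gives

$$y(t)=e^{Lt}u(0)+s(t)+s'(t)+\frac1\tau\int_0^te^{L(t-t')}J\bigl(s(t')+s'(t')\bigr)\,dt'.$$

The first term has norm at most $C_0e^{-\kappa t}\rho$, with $C_0$ independent of $T$. The terms containing $s'$ have norm at most $C_Tb^2\rho$. In the terms containing $s$, replace $e^{L(t-t')}J$ by its Taylor polynomial of degree $p$ in $J$, and then replace $J$ by $\hat J$. The result belongs to

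$$\mathcal V_S=\operatorname{span}\{\hat J^le_i:\ i\in S,\ 0\le l\le p\}.$$

Thus, given $T$ and $\delta$, we can choose $b$ and $p$ so that (4) holds with $\mathcal V=\mathcal V_S$ for all large $N$.

Choose $T=T_1$ and $\delta$ so that $C_1(e^{-\kappa T_1/2}+\delta)\le1/2$. Then choose $b$ and $p$ as above, and finally choose $r$ small. For each fixed $S$, the space $\mathcal V_S$ is spanned by a query sequence of length $(p+1)|S|$. If $r$ is small enough, this length is at most $\alpha N$, and the number of possible sets $S$ is at most $e^{cN/2}$, with $c$ as in (5). Hence, w.h.p., all of these spaces are tame. Lemma 3.1 now gives (7).

*Step 2: FP reaches this ball.* Choose $T_2$ and $\delta$ so that $C_1(e^{-\kappa T_2/2}+\delta)\le r/2$. Consider the Euler scheme

$$\hat x_{l+1}=\hat x_l+h(\hat y_l-\hat x_l),\qquad\hat y_l=\tanh(\hat J\hat x_l/\tau),\qquad0\le l\le T_2/h.\tag{8}$$

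If $\mathcal E$ holds and $|\hat x_0-x(0)|\le h\sqrt N$, then Gronwall's inequality gives

$$|y(t)-\hat y_{\lfloor t/h\rfloor}|\le C_{T_2}(h+N^{-1/3})\sqrt N,\qquad t\le T_2.$$

Fix $h$ so that the right-hand side is at most $\delta\sqrt N$ for large $N$.

With $\hat x_0=x(0)$, the iterates $\hat x_l$ form a query sequence of bounded length whose span contains every $\hat y_l$. By (5) and Lemma 3.1 with $\rho=\sqrt N$, the probability that $\mathcal E$ holds and $|x(T_2)|>r\sqrt N/2$ is at most $e^{-cN}$. Iterating (7) from time $T_2$ proves (6).

The events $\mathcal E$ and (7) do not depend on $x(0)$. The statement about volume therefore follows from Fubini's theorem and Markov's inequality. ∎

### B. Discrete Time

**Theorem 3.2:** Assume that $\tau>1+\Gamma$, and let $x(1)$ be chosen independently of $J$. Then the probability, over both the game and the moves, that (2) converges to the origin tends to one as $N\to\infty$.

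*Proof:* Place $x(k)$ at time $\sum_{l\le k}1/l$ and interpolate linearly. Define

$$\Xi_n=\sup_{m\ge n}\Bigl|\sum_{k=n}^m\frac{a(k)-\beta(x(k))}{k+1}\Bigr|.$$

The summands are martingale differences. Hence $E\Xi_n^2\le4N/n$ by Doob's inequality, and $\Xi_n\to0$ almost surely.

On $\mathcal E$, the vector field (3) is $(1+3/\tau)$-Lipschitz and is bounded by $2\sqrt N$ on the cube. Consider any time window of length at most $\max(T_1,T_2)$ that begins at or after round $n$. By Gronwall's inequality (cf. [5, Prop. 4.1]), the interpolated process stays within

$$C(\Xi_n+\sqrt N/n)\tag{9}$$

of the solution of (3) with the same starting point. For a large fixed $n$, the bound (9) is at most $r\sqrt N/2$ except with probability $C/n$.

Next, run the first $n$ rounds with $\hat J$ in place of $J$, generating the moves from the same uniform random variables, and call the result $\hat x(n)$. In each round, the conditional expectation of the number of differing moves is half the $\ell^1$ distance between the two vectors of best responses. By induction on the round, $|\hat x(n)-x(n)|/\sqrt N\to0$ in probability.

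These $n$ rounds, followed by (8) with $\hat x_0=\hat x(n)$, form a query sequence of bounded length. Step 2 above shows that, w.h.p., the solution of (3) starting at $x(n)$ has norm at most $r\sqrt N/2$ at time $T_2$.

Thus, except with probability $C/n+o(1)$, the interpolated process enters the ball of radius $r\sqrt N$. By (7), each later window of length $T_1$ halves its norm, up to the error (9). The process is therefore in the ball at the end of every window, and it converges to zero because the errors do. Let $N\to\infty$ and then $n\to\infty$. ∎

## IV. EQUILIBRIA ON EITHER SIDE OF THE CRITICAL TEMPERATURE

Throughout this section, $\tau>2\sqrt{\Gamma_+}$. Since $2\sqrt{\Gamma_+}<1+\Gamma$, this range contains the critical temperature in its interior. Fix $\mu$ with $2\sqrt{\Gamma_+}<\mu<\min(\tau,3)$.

### A. Reduction to a Zero-Sum or Identical Interest Game

We may write

$$J=K+\sigma G,\qquad\sigma^2=1-|\Gamma|,$$

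where $K$ and $G$ are independent Gaussian matrices with zero diagonal. The off-diagonal entries of $G$ are independent with variance $1/N$. The entries of $K$ above the diagonal are independent with variance $|\Gamma|/N$. The matrix $K$ is antisymmetric if $\Gamma\le0$ and symmetric if $\Gamma>0$. W.h.p.,

$$\|K\|\le3,\qquad v^TKv\le\mu|v|^2\quad\text{for all }v.\tag{10}$$

Unless stated otherwise, we condition on such a $K$. The estimates are uniform in this choice.

The map $x\mapsto\tau\operatorname{artanh}x-Kx$ from $(-1,1)^N$ to $\mathbb R^N$ is proper, and it is strongly monotone by (10). It therefore has a smooth inverse

$$\Psi:\mathbb R^N\to(-1,1)^N,$$

which is odd and $(\tau-\mu)^{-1}$-Lipschitz. The point $\Psi(\eta)$ is the unique equilibrium of the game $K$ when each player receives an additional payoff $\eta_ia_i$. Equation (1) becomes

$$x=\Psi(\eta),\qquad\eta=\sigma G\Psi(\eta).\tag{11}$$

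For $x\in(-1,1)^N$, define

$$A=\tau D^{-1}-K,\qquad M=\tau D^{-1}-J=A-\sigma G,\qquad\theta(x)=\frac{\sigma^2}N\|A^{-1}\|_F^2.$$

Then $\nabla\Psi=A^{-1}$, $\|A^{-1}\|\le(\tau-\mu)^{-1}$, and $\det A>0$. We have $A^{-1}=(\tau I-DK)^{-1}D$, and the matrix $(\tau I-DK)^{-1}=(I+A^{-1}K)/\tau$ is uniformly bounded. It follows that

$$|\theta(x)-\theta(x')|\le C|x-x'|/\sqrt N.\tag{12}$$

The function $m\mapsto1/m+\Gamma m$ decreases from $\infty$ to $2\sqrt{\Gamma_+}$ on $(0,|\Gamma|^{-1/2})$. Let $m$ be the point at which it equals $\tau$. By the semicircle law, $N^{-1}\operatorname{tr}(\tau I-K)^{-1}\to m$ in probability over $K$. Likewise, $N^{-1}\|(\tau I-K)^{-1}\|_F^2$ tends to $-dm/d\tau$ in the symmetric case and to $m/\tau$ in the antisymmetric case. In both cases,

$$\theta(0)\to\theta_0=\frac{(1-|\Gamma|)m^2}{1-|\Gamma|m^2},\qquad\operatorname{sign}(\theta_0-1)=\operatorname{sign}(1+\Gamma-\tau).\tag{13}$$

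We next restrict the location of the nonzero equilibria. Put $c_*=\tau/(\tau+6)$. Let $\mathcal X$ be the set of $x\in(-1,1)^N$ satisfying

$$|x|\ge N^{-2},\qquad\tau|\operatorname{artanh}x|\le3|x|,\qquad|x_{I^c}|\ge c_*|x|\ \text{ whenever }|I|\le2.\tag{14}$$

**Lemma 4.1:** W.h.p. over $J$, every nonzero equilibrium belongs to $\mathcal X$.

*Proof:* W.h.p., $\|J\|\le3$ and $\max|J_{ij}|\le\tau/2$. At an equilibrium, $\tau\operatorname{artanh}x=Jx$, which gives the second condition. For $|I|\le2$, it also gives $\tau|x_I|\le\frac\tau2|x_I|+3|x_{I^c}|$, and hence the third condition.

For the first condition, let $T$ be $\tau I-J$ with row $i$ deleted, and let $n$ be a unit vector in its kernel. W.h.p., for all $i$, we have $\|T\|\le\tau+3$ and $|Te_i|\ge\sigma/2$. These inequalities force $1-n_i^2\ge c$. Given $K$ and such a $T$, the inner product of row $i$ with $n$ is Gaussian with variance at least $c/N$. Its modulus is below $N^{-2}$ with probability $O(N^{-3/2})$.

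So, w.h.p., each row is at distance at least $N^{-2}$ from the span of the others, and therefore $\|(\tau I-J)^{-1}\|\le N^{5/2}$. At an equilibrium, with $u=Jx/\tau$,

$$|(\tau I-J)x|=\tau|\tanh u-u|\le C|x|^3.$$

Hence either $x=0$ or $|x|\ge cN^{-5/4}$. ∎

For $x\in\mathcal X\cup\{0\}$, let $P_x$ and $E_x$ denote probability and expectation conditional on $K$ and on $x$ being an equilibrium. For $x=0$, the latter condition is vacuous. For $0<q\le1$ and a standard Gaussian vector $g$, define

$$X_q=\Psi(\sigma\sqrt q\,g),\qquad\mathcal S_q=\{x:(N-1)q\le|x|^2\le Nq\}.$$

**Lemma 4.2:** Let $\mathcal B_x$ be events depending measurably on $(x,J)$, and let

$$w(x)=E_x\Bigl[\frac{|\det M|}{\det A};\ \mathcal B_x\Bigr].$$

The expected number of equilibria $x\in\mathcal X$ at which $\mathcal B_x$ holds is at most

$$CN^2\sup_{0<q\le1}E\bigl[w(X_q);\ X_q\in\mathcal X\cap\mathcal S_q\bigr].$$

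Furthermore, almost surely all equilibria in $\mathcal X$ are nondegenerate.

*Proof:* We use the Kac–Rice formula [1, Ths. 6.2 and 6.4, Prop. 6.5]. Let $f$ be a smooth Gaussian map from an open subset of $\mathbb R^N$ to $\mathbb R^N$ whose values have nonsingular covariance. Then its zeros are almost surely nondegenerate. The expected number of zeros with a given property is the integral of

$$p_{f(\eta)}(0)\,E\bigl[|\det\nabla f(\eta)|;\ \text{the property holds}\bigm|f(\eta)=0\bigr],$$

where $p_{f(\eta)}$ is the density of $f(\eta)$.

In view of (11), take $f(\eta)=\eta-\sigma G\Psi(\eta)$ on the set where $x=\Psi(\eta)$ has at least two nonzero coordinates. Since $\nabla f=MA^{-1}$, the conditional expectation is $w(x)$.

The coordinates of $\sigma Gx$ are independent with variances $\sigma^2q_i$, where $Nq_i=|x|^2-x_i^2$. If $x\in\mathcal X\cap\mathcal S_q$, then $q_i\le q$, and (14) gives

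$$\prod_i\frac q{q_i}\le\Bigl(1-\frac1N\Bigr)^{-N}\prod_i\Bigl(1+\frac{x_i^2}{c_*^2|x|^2}\Bigr)\le C.$$

Hence $p_{f(\eta)}(0)$ is at most $C$ times the density of $\sigma\sqrt q\,g$ at $\eta$. Finally, $\mathcal X$ is covered by $O(N\log N)$ of the shells $\mathcal S_q$. ∎

### B. Determinant Estimates

Let $\hat G$ have independent $\mathcal N(0,1/N)$ entries, including on the diagonal. Define $Z=E\det(A-\sigma\hat G)^2$. Distinct minors of $\hat G$ are orthogonal, and a minor of order $k$ has second moment $k!/N^k$. The Laplace and Cauchy–Binet expansions therefore give

$$\frac Z{(\det A)^2}=N\int_0^\infty e^{-Nt}\det\bigl(I+\sigma^2tA^{-1}A^{-T}\bigr)\,dt.$$

The determinant in the integrand lies between $e^{N(\theta t-Ct^2)}$ and $e^{N\theta t}$. Thus, for each $\delta>0$, there exists $c_1>0$ such that

$$\begin{aligned}\theta(x)\ge1+\delta\ &\Longrightarrow\ Z\ge e^{4c_1N}(\det A)^2,\\ \theta(x)\le1-\delta\ &\Longrightarrow\ Z\le(\det A)^2/\delta.\end{aligned}\tag{15}$$

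The next lemma shows that, on an exponential scale, $|\det M|$ is typically $\sqrt Z$, while stability forces it to be at most $\det A$. By (15), these two properties conflict when $\theta>1$.

**Lemma 4.3:** For every $\epsilon>0$, there exists $c_0>0$ such that the following hold uniformly in $x\in\mathcal X\cup\{0\}$.

a) $P_x\bigl((\det M)^2>e^{\epsilon N}Z\bigr)$ is negligible.

b) $P_x\bigl(\|J\|\le3,\ (\det M)^2<e^{-\epsilon N}Z\bigr)\le e^{-\epsilon N/8}$.

c) Let $\mathcal B_x$ be the event that $\|J\|\le3$ and $DJ$ has fewer than $c_0N$ eigenvalues with real part greater than $\tau$. Then $P_x\bigl(\mathcal B_x,\ |\det M|>e^{\epsilon N}\det A\bigr)$ is negligible.

For a) and b), we combine concentration of a regularized determinant, as in [2], with estimates of distances between rows, as in [25].

*Proof:* Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}(x,e_i)^\perp$. Let $x^{(i)}=x-x_ie_i$ and $\eta=\Psi^{-1}(x)$. Under $P_x$, the rows of $\sigma G$ are independent and can be realized as

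$$\sigma\Pi_i\hat g_i+\eta_i\,x^{(i)}/|x^{(i)}|^2,$$

where $\hat g_i$ is row $i$ of $\hat G$. The last term is omitted when $x=0$. By (10) and (14), $|\eta|\le6|x|$ and $|x^{(i)}|\ge c_*|x|$. Since $I-\Pi_i$ has rank at most two, a chi-square tail bound shows that, except with negligible probability,

$$\|\sigma G-\sigma\hat G\|_F\le N^{1/4}.\tag{16}$$

*Step 1: Regularization.* Put $\hat M=A-\sigma\hat G$ and $F_s(Y)=\log\det(YY^T+s^2I)$. For $s>0$, this function is $(\sqrt N/s)$-Lipschitz in the Frobenius norm. Concentration gives

$$EF_s(\hat M)\ge\log Ee^{F_s(\hat M)}-s^{-2}\ge\log Z-s^{-2}.\tag{17}$$

Together with (16), it also shows that for fixed $s$, except with negligible probability,

$$|F_s(M)-EF_s(\hat M)|\le\epsilon N/5.\tag{18}$$

*Step 2: Enough randomness survives the conditioning.* Let $\mathcal G$ be the following event: for every two-element set $I$ and every $i\in I$, each unit vector $n$ orthogonal to the rows of $M$ outside $I$ satisfies $|\Pi_in|\ge N^{-C}$. We claim that $P_x(\|J\|\le3,\ \mathcal G^c)$ is negligible for a suitable $C$.

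Let $T$ be the matrix $DM=\tau I-DJ$ with the two rows in question deleted. The vector $Tx$ is deterministic under $P_x$, and

$$|(Tx)_j|=\tau\bigl|x_j-(1-x_j^2)\operatorname{artanh}x_j\bigr|\ge\tfrac23\tau|x_j|^3.$$

By (14), $|Tx|\ge N^{-8}$ unless $x=0$.

The entries of $Te_i$ are independent Gaussian variables with variances $\sigma^2D_{jj}^2|\Pi_je_i|^2/N$. By (14), $|\Pi_je_i|\ge c_*$, and $D_{jj}\ge c$ for at least half of all indices $j$. Therefore

$$P_x\bigl(\operatorname{dist}(Te_i,\mathbb R\,Tx)\le1/N\bigr)\le(C/\sqrt N)^{N/2-3},$$

which is negligible.

Outside this event, and when $\|J\|\le3$, these bounds give $|v|\le N^C|Tv|$ for all $v\in\operatorname{span}(x,e_i)$. If $Tn=0$, apply this to $v=n-\Pi_in$ to obtain

$$1\le|v|+|\Pi_in|\le(N^C\|T\|+1)\,|\Pi_in|.$$

A union bound over $I$ and $i$ proves the claim.

*Step 3: Removing the regularization.* For a set of rows $S=\{i_1<\dots<i_k\}$, let $d_j$ be the distance from row $i_j$ of $M$ to the span of the rows outside $\{i_1,\dots,i_j\}$. Expanding $\det(MM^T+s^2I)$ in principal minors gives

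$$e^{F_s(M)-F_0(M)}=\sum_Ss^{2|S|}\prod_{j=1}^{|S|}d_j^{-2}.\tag{19}$$

Condition on the rows outside $\{i_1,\dots,i_j\}$. Their orthogonal complement meets the range of $\Pi_{i_j}$ in dimension at least $j-2$. Shifting a centered Gaussian vector cannot increase the probability that it lies in a centered ball. Hence, for $j\ge3$, the conditional expectation of $d_j^{-1/2}$ is at most $C(N/j)^{1/4}$.

For $j=1,2$, this conditional expectation is at most $N^C$, provided that the orthogonal complement contains a unit vector $n$ with $|\Pi_{i_j}n|\ge N^{-C}$. This proviso depends only on the conditioned rows, and it holds on $\mathcal G$.

Take the fourth root of (19), use subadditivity, and integrate out the rows $i_1,i_2,\dots$ in that order. Since $N^k/k!\le s^{-k}e^{sN}$, we obtain

$$\begin{aligned}E_x\bigl[e^{(F_s(M)-F_0(M))/4};\mathcal G\bigr]&\le N^C\sum_k\binom Nk(C\sqrt s)^k\Bigl(\frac{N^k}{k!}\Bigr)^{1/4}\\&\le N^Ce^{sN/4}(1+Cs^{1/4})^N\le e^{\epsilon N/20}\end{aligned}\tag{20}$$

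for a sufficiently small fixed $s$.

By (17) and (18), the event in b) implies $F_s(M)-F_0(M)\ge3\epsilon N/4$, apart from negligible probability. Step 2, (20), and Markov's inequality now prove b).

The bound (20) also holds for $\hat M$, with $\Pi_i=I$ and no exceptional event. Two applications of Jensen's inequality give

$$EF_s(\hat M)\le EF_0(\hat M)+\epsilon N/5\le\log Z+\epsilon N/5.$$

Since $F_0\le F_s$, statement a) follows from (18).

*Step 4: Stability bounds the determinant.* Let $\Omega_a=\{z\in\mathbb C:|z|\le3,\ \operatorname{Re}z\le a\}$. There is a polynomial $p$ such that

$$\log|\tau-z|\le\operatorname{Re}p(z)\ \text{ on }\Omega_\tau,\qquad\operatorname{Re}p(z)\le\log|\tau-z|+\epsilon/3\ \text{ on }\Omega_\mu.$$

Indeed, take $t>0$ small and use Runge's theorem to approximate $t+\log(\tau+t-z)$ within $t$ on $\Omega_\tau$. On the whole disk $|z|\le3$, the first inequality holds after adding a constant $C_p>0$ to its right-hand side. Set $c_0=\epsilon/(3C_p)$.

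The matrix $DK$ is similar to $D^{1/2}KD^{1/2}$, so its spectrum lies in $\Omega_\mu$ by (10). Summing over eigenvalues shows that, on $\mathcal B_x$,

$$\frac1N\log\frac{|\det M|}{\det A}=\frac1N\log\frac{|\det(\tau I-DJ)|}{\det(\tau I-DK)}\le\phi(\sigma G)-\phi(0)+\frac{2\epsilon}3,$$

where $\phi(Y)=N^{-1}\operatorname{Re}\operatorname{tr}p(DK+DY)$.

It remains to compare $\phi(\sigma G)$ with $\phi(0)$. For any matrices $Q$ and $R$,

$$\sum_{i,j}\operatorname{tr}(Qe_ie_j^TRe_ie_j^T)=\operatorname{tr}(Q^TR).$$

The Laplacian $\Delta\phi(Y)$ in the entries of $Y$ is therefore bounded by $C(1+\|Y\|)^C$. Since

$$\frac d{dt}E\phi(\sqrt t\,\hat G)=\frac1{2N}E(\Delta\phi)(\sqrt t\,\hat G),$$

we get $E\phi(\sigma\hat G)=\phi(0)+O(1/N)$.

On the convex set $\|Y\|\le6$, the function $\phi$ is $(C/\sqrt N)$-Lipschitz in the Frobenius norm. Extend it from this set by nearest-point projection. Evaluated at $\sigma\hat G$, the extension has mean $\phi(0)+o(1)$, and deviations of any fixed size have probability at most $2e^{-cN^2}$. On $\mathcal B_x$, we have $\|\sigma G\|\le6$. By (16), $\phi(\sigma G)-\phi(0)\le\epsilon/3$ on $\mathcal B_x$, except with negligible probability. This proves c). ∎

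### C. Nonconvergence Below the Critical Temperature

**Theorem 4.1:** Assume that $2\sqrt{\Gamma_+}<\tau<1+\Gamma$. There exists $c_0>0$ such that, w.h.p., the game has the following properties.

1) There are finitely many equilibria. At each of them, the Jacobian of (3) has at least $c_0N$ eigenvalues with positive real part.

2) The initial conditions from which (3) converges to the set of equilibria have Lebesgue measure zero.

3) From every initial condition, the probability that (2) converges to the set of equilibria is zero.

*Proof:* By (13), we may condition on a matrix $K$ that satisfies (10) and $\theta(0)\ge(1+\theta_0)/2>1$. We first find $\delta,c_2>0$ such that $\theta(0)\ge1+\delta$ and

$$P\bigl(X_q\in\mathcal S_q,\ \theta(X_q)<1+\delta\bigr)\le e^{-c_2N},\qquad0<q\le1.\tag{21}$$

By (12), there exists $q_0>0$ such that this event is empty for all $q\le q_0$ and all sufficiently small $\delta$.

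Let $q>q_0$ and $Q=|X_q|^2/N$. Both $Q$ and $\theta(X_q)$ are $(C/\sqrt N)$-Lipschitz functions of $g$. Since $\Psi$ is odd, we can write

$$(X_q)_i=\ell_i+r_i,$$

where $\ell_i$ is linear in $g$ and the Hermite expansion of $r_i$ contains only terms of degree at least three. Therefore

$$q\,E\theta(X_q)=\frac1N\sum_iE|\nabla_g(X_q)_i|^2\ge\frac1N\sum_i\bigl(E\ell_i^2+3Er_i^2\bigr)=EQ+\frac2N\sum_iEr_i^2.\tag{22}$$

Suppose that $EQ\ge q_0/2$. Since $|(X_q)_i|\le1$, at least $q_0N/4$ indices satisfy $E(X_q)_i^2\ge q_0/4$. For each such index, either $Er_i^2\ge q_0/8$, or $\ell_i$ is Gaussian with variance at least $q_0/8$. In the second case, the inequality $|r_i|\ge|\ell_i|-1$ again bounds $Er_i^2$ away from zero. Thus there exists $b\in(0,q_0/2)$, depending only on $q_0$, such that

$$EQ\ge q_0/2\quad\Longrightarrow\quad\frac1N\sum_iEr_i^2\ge b.$$

If $EQ<q-b$, then (21) follows from concentration of $Q$. Otherwise, (22) gives $E\theta(X_q)\ge1+b$, and (21) follows for $\delta\le b/2$ from concentration of $\theta(X_q)$.

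Now take $c_1$ from (15), and fix $\epsilon<\min(c_1/4,c_2)$. Let $c_0$ and $\mathcal B_x$ be given by Lemma 4.3c) for this $\epsilon$. If $\theta(x)\ge1+\delta$, then Lemma 4.3b), applied with $2c_1$ in place of $\epsilon$, gives

$$P_x\bigl(\|J\|\le3,\ |\det M|<e^{c_1N}\det A\bigr)\le e^{-c_1N/4}.\tag{23}$$

At $x=0$, (23) and Lemma 4.3c) show that $P_0(\mathcal B_0)\to0$.

On $\mathcal B_x$, we always have $|\det M|/\det A=|\det(I-\sigma GA^{-1})|\le C^N$. Events of negligible probability thus contribute negligibly to $w(x)$. By (23) and Lemma 4.3c),

$$w(x)\le e^{\epsilon N}\bigl(\mathbf 1\{\theta(x)<1+\delta\}+2e^{-c_1N/4}\bigr).$$

By Lemma 4.2 and (21), the expected number of equilibria in $\mathcal X$ at which $\mathcal B_x$ holds is at most

$$CN^2e^{\epsilon N}\bigl(e^{-c_2N}+2e^{-c_1N/4}\bigr)\to0.$$

Together with Lemma 4.1, this proves the eigenvalue count in 1). Lemmas 4.1 and 4.2 also show that all equilibria are isolated. They form a compact set, so there are finitely many.

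Limit sets of (2) and (3) are connected. Convergence to the set of equilibria therefore means convergence to a single equilibrium. A solution of (3) that converges to an equilibrium eventually lies in its local center-stable manifold [22, Th. III.7], which here has positive codimension. The preimages of these manifolds under the iterates of the time-one map form a null set. This proves 2).

Statement 3) follows from [19, Th. 1]. That theorem considers a stochastic approximation with a smooth vector field, step sizes of order $1/k$, and bounded martingale difference noise $\xi$. It states that convergence to an equilibrium with an eigenvalue of positive real part has probability zero, provided that the conditional mean of $(v^T\xi)_+$ is bounded away from zero over unit vectors $v$. For a fixed game, the noise $a(k)-\beta(x(k))$ has this property, because every profile of moves has probability bounded away from zero. ∎

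We comment that (22) is a rigorous counterpart of the observation in [23] that nonzero stationary mean-field solutions are unstable. Lemmas 4.2 and 4.3 extend the conclusion to all equilibria, including those that mean-field theory does not describe.

### D. Uniqueness Above the Critical Temperature

**Theorem 4.2:** Assume that $\tau>1+\Gamma$. Then, w.h.p., the origin is the only equilibrium.

*Proof:* We first show that there exists $\delta>0$ such that, w.h.p. over $K$,

$$\theta(x)\le1-\delta\quad\text{for all }x\in(-1,1)^N.\tag{24}$$

Let $\mathcal C$ consist of the antisymmetric matrices of norm at most $3$ if $\Gamma\le0$, and of the symmetric matrices of norm at most $\mu$ if $\Gamma>0$. W.h.p., $K\in\mathcal C$. For fixed $x$, the quantity $\theta(x)$ is a bounded $(C/\sqrt N)$-Lipschitz function of $K\in\mathcal C$ in the Frobenius norm. After extension by nearest-point projection, deviations of fixed size from its mean have probability at most $2e^{-cN^2}$. By (12), a net of $C^N$ points $x$ suffices for (24). It is therefore enough to bound the mean by a constant less than one, uniformly in $x$.

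*Case $\Gamma\le0$:* Let $R=A^{-1}$ and $\chi=N^{-1}\operatorname{tr}R$. Antisymmetry of $K$ gives $R_{ii}\ge\tau|Re_i|^2$, and so $\theta\le(1+\Gamma)\chi/\tau$. Taking the trace of $AR=I$ gives

$$\tau\chi-N^{-1}\operatorname{tr}(KR)\le1.$$

By Gaussian integration by parts,

$$E\operatorname{tr}(KR)=\frac{|\Gamma|}N\sum_{i\ne j}E\bigl(R_{ji}^2-R_{ii}R_{jj}\bigr)=-|\Gamma|N\,E\chi^2+O(1).$$

Thus $\tau E\chi+|\Gamma|(E\chi)^2\le1+O(1/N)$. Since $\tau+|\Gamma|>1$, it follows that $E\chi\le1$ and $E\theta\le(1+\Gamma)/\tau<1$.

*Case $\Gamma>0$:* The series

$$A^{-1}=\sum_{j\ge0}\tau^{-j-1}D(KD)^j$$

converges in operator norm, uniformly in $x$ and $K\in\mathcal C$. All mixed moments of the entries of $K$ are nonnegative. The expected squared Frobenius norm of a partial sum is therefore a polynomial in the entries of $D$ with nonnegative coefficients, and it is largest at $D=I$. By the semicircle law, the mean in question is at most $\theta_0+o(1)$, and $\theta_0<1$ by (13).

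This proves (24). Now condition on a matrix $K$ satisfying (10) and (24). Since $EX_q=0$, the Gaussian Poincaré inequality gives

$$E|X_q|^2\le Nq\,E\theta(X_q)\le(1-\delta)Nq.$$

The function $|X_q|$ is $C\sqrt q$-Lipschitz in $g$. Hence $P(X_q\in\mathcal S_q)\le e^{-cN}$, uniformly in $q$.

Apply Lemma 4.2 with $\mathcal B_x=\{\|J\|\le3\}$. By (15) and Lemma 4.3a), $w(x)\le e^{\epsilon N}$ for any fixed $\epsilon>0$. Taking $\epsilon<c$ shows that, w.h.p., $\mathcal X$ contains no equilibrium. Lemma 4.1 completes the proof. ∎

## V. CONCLUDING REMARKS

In this model, FP converges at every temperature only at the two endpoints $\Gamma=\pm1$. For every intermediate correlation, convergence in large games is lost as the temperature falls through $1+\Gamma$.

Several questions remain open.

- Theorem 3.1 allows an exponentially small set of exceptional initial conditions, and we do not know whether this set is empty.
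- Theorem 4.1 proves nonconvergence, but not the positive Lyapunov exponents predicted in [23].
- For $\Gamma>0$, the range $\tau\le2\sqrt\Gamma$ is not covered. Our reduction needs the identical interest part of the game to have a strongly concave potential.
- The proofs use Gaussian payoffs and the symmetry between the two moves. Games in which players have a bias toward one move, which are considered in [8], will require further arguments.
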